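\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lb}{\bar{\lambda}}
\title{Low-Rank Bias at Every Local Minimum:\\ How Far Neural Collapse Persists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural collapse (DNC) is generally suboptimal in the deep linear unconstrained feature model with cross-entropy loss, and its appearance has been attributed to its survival as a local minimum. We show that low-rank bias constrains every local minimum. Consider $K$ classes, $L\ge2$ weight layers, weight decay $\lambda$, and an unpenalized output intercept. We prove that every second-order critical point has rank $O_L(\log(1/\lambda))$ for small $\lambda$, uniformly in the width, the sample size and the number of classes, and that this order is attained. We also prove that the only second-order critical point of full rank $K-1$ is DNC. A full-rank local minimum therefore exists only below an explicit value of $\lambda$ that is exponentially small in $K$. Without the intercept we prove the weaker rank bound $O_L(\sqrt K\log^{3/2}(K/\lambda))$ and show that uniqueness can fail. In both models, if $\lambda$ is at least an inverse polynomial in $K$, gradient flow from almost every initialization ends at rank $o(K)$, however wide the network.
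\end{abstract}

\section{Introduction}

In a well-trained classifier, the last-layer features of each class often concentrate at one point, and these $K$ points form a regular simplex of dimension $K-1$. This is neural collapse (NC) \cite{papyan}, and its multi-layer version is deep neural collapse (DNC). The standard theory uses the unconstrained feature model (UFM), in which the features are free variables \cite{mixon}. With one weight layer, cross-entropy (CE) loss and sufficient width, NC is globally optimal and all other critical points are strict saddles \cite{zhu}.

Depth changes this picture, because weight decay on a product of matrices penalizes rank. S\'uken\'ik et al.\ \cite{sukenik} showed that DNC is generally suboptimal under squared loss, and Garrod and Keating \cite{gk} did so under CE loss. For linear layers, the latter authors proved that global minima become approximately low rank as the depth tends to infinity. They also proved that DNC has a positive semi-definite Hessian when the weight decay is small enough. They proposed that wide networks reach DNC because solutions of higher rank fill sets of larger dimension.

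This account places low-rank bias at the global minimum and leaves local minima free to escape it. Training only finds local minima, so two questions remain. How large can the rank of a local minimum be? And must a local minimum that keeps full rank be DNC?

We answer both for the deep linear UFM whose classifier has the usual unpenalized intercept, and obtain a weaker rank bound without it. No symmetry, norm constraint or special initialization is assumed. Specifically:

\begin{itemize}
\item We prove that at every depth $L\ge2$, every second-order critical point has rank less than $6\log(1/\lambda)+4\log K$, or rank zero. We also give a bound of order $\log(1/\lambda)$ that does not involve $K$ (Theorem 1). For $K=1000$ and $\lambda=5\times10^{-4}$ the rank is at most $63$, whereas DNC needs $999$.
\item We prove that every second-order critical point of rank $K-1$ is exactly DNC. This gives the exact weight decay at which full-rank local minima disappear, and shows that Theorem 1 has the right order (Theorem 2).
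\item For the model of \cite{gk} itself, which has no intercept, we bound the rank of every second-order critical point by $\sqrt K$ times logarithmic factors (Theorem 3). That model can have full-rank local minima other than DNC (Proposition 2).
\item We deduce the same rank bounds for the limit of gradient flow from almost every initialization (Corollary 1).
\end{itemize}

Thus DNC persists only while $K$ is of order at most $\log(1/\lambda)$. With many more classes, every local minimum is far from it, and added width does not help.

\subsection{Related work}

\textbf{Neural collapse}: The closest works are \cite{gk} and its sequel by Garrod, Keating and Thrampoulidis \cite{gkt26}. The sequel treats unregularized training. It shows that DNC is a local optimum of the max-margin problem, identifies the infinite-depth optimum among positive semi-definite logit matrices with collapsed, equal-norm features, and shows that width aligns the initial velocity with DNC. For dynamics diagonal in a Hadamard basis, it also finds the logit scale at which the DNC direction becomes stable. The same scale determines the threshold in our Theorem 2(ii); our contribution there is to exclude every other full-rank configuration. For one layer and Hadamard dynamics, NC is known to be the only full-rank stationary direction \cite{gkt25}.

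Deep linear UFMs with an intercept appear in \cite{dang}, and Jacot et al.\ \cite{jacot} prove approximate NC for wide networks with linear heads under squared loss. Self-duality of optimal configurations in fewer than $K-1$ dimensions is studied in \cite{jiang,alcala}. We know of no earlier nontrivial bound on the rank of all local minima of a deep CE model of this kind.

\textbf{Low-rank bias}: Weight decay on a product induces a Schatten quasi-norm \cite{shang}, which can produce local minima of several ranks \cite{wang}. Our methods have precedents in other settings. Second-order conditions bound the sparsity of local minima of $\ell_p$ regression \cite{chen}. Perturbing a matrix within its range underlies rank bounds for semidefinite programs \cite{pataki}, and averaging a Hessian over test directions is used in \cite{mei}. Our uniqueness proof uses the matrix geometric mean \cite{bhatia}. It compares a secant slope with the geometric mean of two tangent slopes, an idea related to the Schwarzian derivative in one-dimensional dynamics \cite{singer}.

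\section{Background}

There are $K\ge2$ classes with $n$ samples each. The variables are the features $H_1\in\R^{d\times Kn}$, whose columns $h_{ic}$ are listed in class order, the weights $W_1,\dots,W_{L-1}\in\R^{d\times d}$ and $W_L\in\R^{K\times d}$, and the intercept $b\in\R^K$. With $\ell_c(z)=\log\sum_k e^{z_k}-z_c$ and $\lambda>0$, the loss is
\begin{equation}\label{eq:loss}
\mathcal L=\frac1{Kn}\sum_{c=1}^K\sum_{i=1}^n\ell_c(W_L\cdots W_1h_{ic}+b)+\frac\lambda2\Big(\|H_1\|_F^2+\sum_{l=1}^L\|W_l\|_F^2\Big).
\end{equation}
In the model \emph{with intercept}, $b$ is trained. In the model \emph{without intercept}, which is that of \cite{gk}, $b=0$. Throughout, $L\ge2$, the width $d$ is arbitrary unless stated, and logarithms are natural. We write $S=I_K-\frac1K\one\one^T$ and
$$p=\frac2{L+1},\qquad \kappa=1-p=\frac{L-1}{L+1}\in[\tfrac13,1),\qquad \lb=\lambda n^{\frac1{L+1}}\ge\lambda,\qquad \beta=K\lb.$$

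\textbf{Definition 1: Stable point:} \textit{A critical point of $\mathcal L$ is stable if its Hessian is positive semi-definite.}

Every local minimum is stable, and the other critical points are the strict saddles.

\textbf{Low-rank bias:} For any product $Z=A_L\cdots A_0$,
\begin{equation}\label{eq:schatten}
\frac12\sum_{l=0}^L\|A_l\|_F^2\ \ge\ \frac1p\sum_a\sigma_a(Z)^p,
\end{equation}
where $\sigma_a(Z)$ are the singular values \cite{shang}. Equality holds for balanced factorizations $A_l=U_{l+1}sU_l^T$, in which $s$ is positive diagonal and each $U_l$ has orthonormal columns.

\section{The deep unconstrained feature model}

The proofs are in Appendix A. We begin with the first-order conditions, which build on Lemma 1 of \cite{gk}.

\textbf{Lemma 1:} \textit{At a critical point of either model, $H_1=M\otimes\one_n^T$ for some $M\in\R^{d\times K}$. The mean logit matrix $X=W_L\cdots W_1M$, all weight matrices, and all feature matrices $W_{l-1}\cdots W_1H_1$ have a common rank $r\le K-1$. Let $P$ be the columnwise softmax of $X+b\one^T$, and let $G=I-P$. There is a singular value decomposition (SVD) $X=\sum_{a=1}^r\sigma_au_av_a^T$, with $\sigma_1\ge\dots\ge\sigma_r>0$, such that $u_a\perp\one$ and}
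\begin{equation}\label{eq:first}
Gv_a=\gamma_au_a,\qquad G^Tu_a=\gamma_av_a,\qquad \gamma_a=\beta\sigma_a^{-\kappa}.
\end{equation}

We call $r$ the rank of the critical point, and say that the point has full rank if $r=K-1$.

\textbf{Definition 2: DNC:} \textit{A critical point is a DNC solution if $X=\alpha S$ for some $\alpha>0$ and $b$ is a multiple of $\one$.}

The class means then form a regular simplex in every layer \cite[Proposition 1]{gk}.

The intercept forces a strong symmetry on all critical points, including saddles.

\textbf{Proposition 1:} \textit{At every critical point of the model with intercept, $u_a=v_a$ for all $a$. Hence $X$ is symmetric positive semi-definite. The matrix $P$ is symmetric and doubly stochastic, and}
\begin{equation}\label{eq:kernel}
P_{ij}=\sqrt{P_{ii}P_{jj}}\;e^{-m_{ij}},\qquad m_{ij}=\frac12\sum_{a=1}^r\sigma_a\big(u_a(i)-u_a(j)\big)^2.
\end{equation}

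The number $m_{ij}$ is the average of the two logit margins between classes $i$ and $j$.

\subsection{The rank of a local minimum}

\textbf{Theorem 1:} \textit{Consider a stable point of rank $r\ge1$ of the model with intercept. For all $K,n,d$ and $L\ge2$:}

\textit{(i)} $\displaystyle\quad r+1\ \le\ \frac2\kappa\log\frac1\lb+2\log\frac{\kappa K(r+1)}2\ \le\ \frac2\kappa\log\frac1\lb+4\log K.$

\textit{(ii)} $\displaystyle\quad r\ \le\ \max\Big\{L,\ 6(L+1)\log\frac1\lb\Big\}.$

The penalty is concave along each direction that mixes the weakest singular vector with another one. There are $r$ such directions, and the CE term must supply positive curvature along all of them. The total curvature it can supply is controlled by an average margin, and stability forces this margin to be at least $\kappa(r+1)/2$. On the other hand, the gradient of the CE term decays exponentially with the margin and has to balance the weight decay. The margin is therefore at most logarithmic.

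The theorem applies in particular to global minima. It bounds their exact rank at every finite depth, starting from $L=2$.

\subsection{The persistence of deep neural collapse}

We next classify the stable points that lose no rank.

\textbf{Theorem 2:} \textit{Consider the model with intercept.}

\textit{(i) For all $K,n,d,\lambda$ and $L\ge2$, every stable point of full rank is a DNC solution.}

\textit{(ii) Let $K\ge4$ and $d\ge K-1$, and set}
$$\lambda_c=\frac{(\kappa K)^\kappa}{K-1+e^{\kappa K}}.$$
\textit{If $\lb<\lambda_c$, some DNC solution is a local minimum. If $\lb>\lambda_c$, there is no stable point of full rank.}

Part (i) shows how much of the benign one-layer landscape survives at depth: loss of rank is the only way for a local minimum to differ from DNC. It needs no assumption that the point is near DNC, is well conditioned, or has small loss.

For $L=2$ and $K=10$, the setting of the linear UFM experiments in \cite{gk}, we have $\lambda_c\approx0.04$. For $L=2$ and $K=100$, we have $\lambda_c\approx10^{-14}$.

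\textbf{Sharpness of Theorem 1:} For large $K$, $\lambda_c>e^{-\kappa K}$. So for small $\lb$, the choice $K=\lfloor\kappa^{-1}\log(1/\lb)\rfloor$ gives a local minimum of rank at least $\kappa^{-1}\log(1/\lb)-2$. At this $K$, Theorem 1(i) is tight up to a factor $2+o(1)$. Together with Theorem 1(ii), this shows that the largest rank of a local minimum, over all class numbers and widths, is $\Theta_L(\log(1/\lb))$.

\subsection{The model without intercept}

Without the intercept, $P$ need not be doubly stochastic and Proposition 1 is unavailable. A second family of test directions, which move one class at a time, still gives a sublinear bound.

\textbf{Theorem 3:} \textit{There is an absolute constant $C$ such that, for all $K,n,d,\lambda$ and $L\ge2$, every stable point of the model without intercept has rank}
$$r\le CL\sqrt K\,T^{3/2},\qquad\textit{where } T=\log\frac{eK}{\min\{1,\lb\}}.$$

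We do not know whether the factor $\sqrt K$ is necessary. The intercept is, however, necessary for Theorem 2(i).

\textbf{Proposition 2:} \textit{Let $K\ge7$, $n=1$ and $d\ge K-1$. For every sufficiently large $L$, and then every sufficiently small $\lambda$, the model without intercept has a local minimum of full rank that is not DNC.}

The dimension count of \cite[Theorem 5]{gk} compares DNC with solutions of smaller rank. With an intercept, every stable competitor has smaller rank. Without one, there can be others.

\subsection{Consequences for training}

\textbf{Corollary 1:} \textit{In either model, gradient flow from Lebesgue-almost every initialization converges to a stable point. The limit obeys Theorems 1 and 2(i) if the intercept is trained, and Theorem 3 otherwise.}

The cosine between $S$ and a nonzero matrix of rank $r$ is at most $\sqrt{r/(K-1)}$. Fix $L\ge2$ and $c>0$, and let $K\to\infty$ with $\lambda\ge K^{-c}$. In both models, the alignment of the limiting logit matrix with the simplex then tends to zero, uniformly in the width. The same holds for the Gram matrix of the class means in every layer.

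\section{Conclusion}

In the deep linear UFM with CE loss, low-rank bias acts on every local minimum as soon as there are two weight layers. With an intercept, the largest attainable rank is of order $\log(1/\lambda)$, and DNC is the only stable configuration of full rank. This gives a landscape explanation for the observation in \cite{gk} that weaker regularization is associated with higher rank. It also shows that the persistence seen there with ten classes does not extend to many classes at comparable weight decay.

\textbf{Future Work}: The main open question is whether the logarithmic bound holds without the intercept. Our lower bound is a worst case over $K$, so the largest stable rank for each pair $(K,\lambda)$ also remains to be found.

\textbf{Limitations}: We treat linear layers, balanced classes and unconstrained features. The results describe limits of training and do not exclude a long transient near DNC.

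\appendix
\section{Deep UFM proofs}

Matrix inner products are Frobenius, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Euclidean norm. For $z\in\R^K$ write
$$\Var_j(z)=\min_{c\in\R}\sum_iP_{ij}(z_i-c)^2.$$
This is the Hessian form of $\ell_j$ at column $j$ of the logits. If the matrix $X+b\one^T$ moves along a curve $Z(t)$, the second derivative of $\sum_j\ell_j(Z(t)e_j)$ at $t=0$ is therefore
\begin{equation}\label{eq:fit}
\sum_j\Var_j(\dot Ze_j)-\langle G,\ddot Z\rangle.
\end{equation}
At a stable point, the loss has nonnegative second derivative along every smooth curve of parameters.

\subsection{Proof of Lemma 1}

With the other variables fixed, $h_{ic}$ is a critical point of a strictly convex function that depends only on $c$. Hence $H_1=M\otimes\one_n^T$. Restrict the loss to features of this form. Substitute $W_l=\rho A_l$ and $\sqrt nM=\rho A_0$, where $\rho^{L+1}=\sqrt n$. Then $X=A_L\cdots A_0$, and $K\mathcal L$ becomes
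\begin{equation}\label{eq:F}
F=\sum_{j=1}^K\ell_j(Xe_j+b)+\frac\beta2\sum_{l=0}^L\|A_l\|_F^2.
\end{equation}
Critical points of $\mathcal L$ give critical points of $F$, and stable points give stable points. The first-order conditions are
\begin{equation}\label{eq:grad}
\beta A_l=(A_L\cdots A_{l+1})^TG(A_{l-1}\cdots A_0)^T,\qquad 0\le l\le L.
\end{equation}
They imply $A_{l+1}^TA_{l+1}=A_lA_l^T$. Starting from a compact SVD of $A_0$, induction gives
$$A_l=U_{l+1}sU_l^T,$$
where $s$ is a positive diagonal $r\times r$ matrix and each $U_l$ has $r$ orthonormal columns. This proves the claim about a common rank.

Put $U=U_{L+1}$, $V=U_0$ and $\Sigma=s^{L+1}$, so that $X=U\Sigma V^T$. Equation \eqref{eq:grad} at $l=L$ and $l=0$ gives $GV=U\Gamma$ and $G^TU=V\Gamma$, with $\Gamma=\beta s^{1-L}=\beta\Sigma^{-\kappa}$. Finally, $\one^TG=0$ gives $\one^TU=0$, and hence $r\le K-1$. \hfill$\square$

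\subsection{Proof of Proposition 1}

Stationarity in $b$ reads $G\one=0$. So $P$ is doubly stochastic, and for all $x\in\R^K$,
\begin{equation}\label{eq:dirichlet}
x^TGx=\frac12\sum_{i,j}P_{ij}(x_i-x_j)^2\ge0.
\end{equation}
We evaluate $\langle G,X-X^T\rangle$ in two ways. By \eqref{eq:first}, $u_a^TGv_a=\gamma_a$ and $u_a^TGu_a=v_a^TGv_a=\gamma_au_a^Tv_a$. Therefore
$$u_a^TGv_a-v_a^TGu_a=(u_a-v_a)^TG(u_a-v_a)+\gamma_a|u_a-v_a|^2.$$
Multiplying by $\sigma_a$, summing, and using \eqref{eq:dirichlet} gives
$$\langle G,X-X^T\rangle\ge\sum_a\sigma_a\gamma_a|u_a-v_a|^2.$$
On the other hand, $X_{ij}-\log P_{ij}$ is a function of $i$ plus a function of $j$, and $G$ has zero row and column sums. Therefore
$$\langle G,X-X^T\rangle=-\frac12\sum_{i,j}(P_{ij}-P_{ji})(\log P_{ij}-\log P_{ji})\le0.$$
Both sides must vanish, so $U=V$ and $P=P^T$. Equation \eqref{eq:kernel} follows from
$$\log\frac{P_{ii}P_{jj}}{P_{ij}P_{ji}}=X_{ii}+X_{jj}-2X_{ij}=2m_{ij}.\eqno\square$$

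\subsection{Proof of Theorem 1}

Let $d\mu(z)=\beta\pi^{-1}\sin(\pi\kappa)z^{-\kappa}dz$ on $(0,\infty)$, so that $\beta x^{-\kappa}=\int(x+z)^{-1}d\mu(z)$ for $x>0$. Define
$$k_{aa'}=\int\frac{d\mu(z)}{(\sigma_a+z)(\sigma_{a'}+z)}=\frac{\gamma_a-\gamma_{a'}}{\sigma_{a'}-\sigma_a},$$
where the last expression means $\kappa\gamma_a/\sigma_a$ if $\sigma_a=\sigma_{a'}$.

\textbf{Lemma 2:} \textit{At a stable point of the model with intercept, let $E$ be symmetric with range contained in that of $X$, and let $\phi\in\R^K$. Then}
\begin{equation}\label{eq:stab}
\sum_{a,a'}k_{aa'}(u_a^TEu_{a'})^2\ \le\ \sum_{i,j}P_{ij}(E_{ij}-\phi_i-\phi_j)^2.
\end{equation}

\textbf{Proof:} Let $\hat E=U^TEU$. In every $A_l$ replace $s$ by $(\Sigma+t\hat E)^{1/(L+1)}$, and replace $b$ by $b-t\phi$. The product becomes $X+tE$. By \eqref{eq:fit}, the fit term has second derivative $\sum_j\Var_j(Ee_j-\phi)$, which is at most the right side of \eqref{eq:stab}.

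The penalty is $\frac\beta p\tr(\Sigma+t\hat E)^p$. Its first derivative is
$$\beta\tr\big((\Sigma+t\hat E)^{-\kappa}\hat E\big)=\int\tr\big((\Sigma+t\hat E+z)^{-1}\hat E\big)\,d\mu(z).$$
Differentiating again at $t=0$ gives minus the left side of \eqref{eq:stab}. \hfill$\square$

\textbf{Stability forces a large margin.} Write $u=u_r$, $\sigma=\sigma_r$ and $\gamma=\gamma_r$. For each $a\le r$, apply Lemma 2 with
$$E=uu_a^T+u_au^T,\qquad\phi_i=u(i)u_a(i).$$
Then $E_{ij}-\phi_i-\phi_j=-(u(i)-u(j))(u_a(i)-u_a(j))$. The left side of \eqref{eq:stab} is $2k_{ra}$ for $a<r$, and $4k_{rr}$ for $a=r$. With $x=\sigma/\sigma_a\le1$, concavity of $x^\kappa$ gives
$$\sigma_ak_{ra}=\gamma\,\frac{1-x^\kappa}{1-x}\ge\kappa\gamma,$$
where the value at $x=1$ is $\kappa\gamma$. Multiply the inequality for $a$ by $\sigma_a/2$ and sum over $a$:
\begin{equation}\label{eq:sum}
\sum_{i,j}P_{ij}(u(i)-u(j))^2\,m_{ij}\ \ge\ \kappa\gamma(r+1).
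\end{equation}
Since $u^TGu=\gamma$, Equation \eqref{eq:dirichlet} shows that
$$\nu_{ij}=\frac{P_{ij}(u(i)-u(j))^2}{2\gamma}$$
is a probability distribution on pairs of classes. Let $m$ be the random variable $m_{ij}$ under $\nu$. It is positive almost surely, and \eqref{eq:sum} says that
\begin{equation}\label{eq:margin}
\mathbb E\,m\ \ge\ m_*:=\kappa(r+1)/2\ \ge\ \kappa.
\end{equation}

\textbf{Criticality forces a small margin.} By \eqref{eq:kernel}, $P_{ij}e^{m_{ij}}\le1$. We also have $\sum_{i,j}(u(i)-u(j))^2=2K$ and $(u(i)-u(j))^2\le2m_{ij}/\sigma$. These give
\begin{equation}\label{eq:moments}
\mathbb E\,e^m\le\frac K\gamma,\qquad \mathbb E\,\frac{e^m}m\le\frac{K^2}{\sigma\gamma}.
\end{equation}

\textbf{Proof of (i).} By H\"older's inequality and $\gamma\sigma^\kappa=K\lb$,
$$\mathbb E\,[e^mm^{-\kappa}]\le\Big(\frac K\gamma\Big)^{1-\kappa}\Big(\frac{K^2}{\sigma\gamma}\Big)^\kappa=\frac{K^\kappa}{\lb}.$$
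The function $e^xx^{-\kappa}$ is convex on $(0,\infty)$ and increasing on $[\kappa,\infty)$. Jensen's inequality and \eqref{eq:margin} therefore give $e^{m_*}\le(Km_*)^\kappa/\lb$. Taking logarithms yields the first inequality in (i). The second follows from $r+1\le K$.

\textbf{Proof of (ii).} Put $y=\log(K/\gamma)$. Jensen's inequality, \eqref{eq:margin} and \eqref{eq:moments} give $y\ge m_*$. By \eqref{eq:kernel}, $P$ is a diagonally rescaled Gaussian kernel matrix, so $P\succeq0$. Hence $\gamma\le1$ and $y\ge\log K$. Since $\sigma_a\gamma_a=\beta\sigma_a^p\ge\sigma\gamma$,
$$r\sigma\gamma\le\langle G,X\rangle=\sum_{i,j}P_{ij}m_{ij}\le\sum_{i,j}P_{ij}\log\frac1{P_{ij}}\le K\log K\le Ky.$$
Thus $\sigma\le ye^y/r$. Now $\lb=e^{-y}\sigma^\kappa$ and $\kappa^{-1}-1=2/(L-1)$. Using $x\le e^x$,
$$\lb^{1/\kappa}\le\frac yr\,e^{-2y/(L-1)}\le\frac{L-1}r\,e^{-y/(L-1)}.$$
If $r\ge L$, it follows that
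$$\frac1\kappa\log\frac1\lb\ge\frac{m_*}{L-1}=\frac{r+1}{2(L+1)}.$$
Since $\kappa\ge1/3$, this proves (ii). \hfill$\square$

\subsection{Proof of Theorem 2}

\textbf{Proof of (i).} We show that any two stable points of full rank have the same matrix $X$. Label their data $(X_q,P^q)$, for $q=0,1$.

Let $\mathcal V$ be the Euclidean space of symmetric $K\times K$ matrices with zero row sums. We identify its elements with symmetric operators on $\one^\perp$. By Lemma 1 and Proposition 1, $X_q$ is positive definite on $\one^\perp$, and $I-P^q=\beta X_q^{-\kappa}$ as elements of $\mathcal V$. Put $R_q=R_q(z)=(X_q+z)^{-1}$ on $\one^\perp$, and define positive definite operators on $\mathcal V$ by
$$\mathcal H_qE=\int R_qER_q\,d\mu(z).$$
The left side of \eqref{eq:stab} at point $q$ is $\langle E,\mathcal H_qE\rangle$. Because the rank is full, \eqref{eq:stab} holds for every $E\in\mathcal V$. Set $\Delta=X_1-X_0$ and $\delta=P^1-P^0$. Both lie in $\mathcal V$.

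\textit{Step 1: stability in dual form.} Given $D\in\mathcal V$, let $Y_{ij}=D_{ij}/P^q_{ij}$ and $E=SYS\in\mathcal V$. Then $Y_{ij}=E_{ij}-\phi_i-\phi_j$ for some $\phi$. Write $\theta=\sum_{i,j}D_{ij}^2/P^q_{ij}=\langle D,E\rangle$. Lemma 2 gives $\langle E,\mathcal H_qE\rangle\le\theta$. By Cauchy--Schwarz, $\theta^2\le\theta\,\langle D,\mathcal H_q^{-1}D\rangle$, and so
\begin{equation}\label{eq:dual}
\sum_{i,j}\frac{D_{ij}^2}{P^q_{ij}}\le\langle D,\mathcal H_q^{-1}D\rangle.
\end{equation}
Define a positive definite operator $\mathcal N$ on $\mathcal V$ by
$$\langle D,\mathcal ND'\rangle=\sum_{i,j}\frac{D_{ij}D'_{ij}}{\sqrt{P^0_{ij}P^1_{ij}}}.$$
Cauchy--Schwarz and \eqref{eq:dual} give $\langle D,\mathcal ND'\rangle^2\le\langle D,\mathcal H_1^{-1}D\rangle\langle D',\mathcal H_0^{-1}D'\rangle$. Equivalently,
\begin{equation}\label{eq:c1}
\|\mathcal H_1^{1/2}\mathcal N\mathcal H_0^{1/2}\|\le1.
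\end{equation}

\textit{Step 2: a secant operator for the penalty.} Let
$$C=C(z)=R_0^{1/2}\big(R_0^{-1/2}R_1R_0^{-1/2}\big)^{1/2}R_0^{1/2}$$
be the geometric mean of $R_0$ and $R_1$. It is positive definite and satisfies $CR_0^{-1}C=R_1$. Inverting this identity gives $CR_1^{-1}C=R_0$. Since $\Delta=R_1^{-1}-R_0^{-1}$, we obtain $C\Delta C=R_0-R_1$. The first identity also shows that $O=R_0^{-1/2}CR_1^{-1/2}$ is orthogonal, so $\|C\|^2\le\|R_0\|\|R_1\|$. The integral
$$\mathcal SE=\int CEC\,d\mu(z)$$
therefore converges. It defines a positive definite operator on $\mathcal V$, and
$$\mathcal S\Delta=\beta X_0^{-\kappa}-\beta X_1^{-\kappa}=\delta.$$
For $E,E'\in\mathcal V$ we have
$$\tr(ECE'C)=\big\langle R_0^{1/2}ER_0^{1/2},\ OR_1^{1/2}E'R_1^{1/2}O^T\big\rangle.$$
Integrating and applying Cauchy--Schwarz gives $\langle E,\mathcal SE'\rangle^2\le\langle E,\mathcal H_0E\rangle\langle E',\mathcal H_1E'\rangle$. Equivalently,
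\begin{equation}\label{eq:c2}
\|\mathcal H_0^{-1/2}\mathcal S\mathcal H_1^{-1/2}\|\le1.
\end{equation}

\textit{Step 3: comparison.} By \eqref{eq:c1} and \eqref{eq:c2}, $\mathcal H_0^{-1/2}\mathcal S\mathcal N\mathcal H_0^{1/2}$ has norm at most one. It is similar to the self-adjoint operator $\mathcal S^{1/2}\mathcal N\mathcal S^{1/2}$, so $\mathcal N\preceq\mathcal S^{-1}$. Evaluating at $\delta$ gives
$$\sum_{i,j}\frac{(P^1_{ij}-P^0_{ij})^2}{\sqrt{P^0_{ij}P^1_{ij}}}\ \le\ \langle\delta,\Delta\rangle=\sum_{i,j}(P^1_{ij}-P^0_{ij})(\log P^1_{ij}-\log P^0_{ij}).$$
The equality holds because $\delta$ has zero row and column sums. For distinct $x,y>0$, however, the logarithmic mean exceeds the geometric mean, which says that
$$(x-y)(\log x-\log y)<\frac{(x-y)^2}{\sqrt{xy}}.$$
Hence $\delta=0$, and so $\Delta=0$.

Permuting the classes sends a stable point of full rank to another one. By uniqueness, $X$ is invariant under all simultaneous permutations of its rows and columns. Thus $X=\alpha S$ with $\alpha>0$. Then $P=I-\beta\alpha^{-\kappa}S$, and comparing $P_{ii}/P_{ji}$ with $P_{jj}/P_{ij}$ gives $b_i=b_j$.

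\textbf{Proof of (ii).} At a DNC solution, every off-diagonal entry of $P$ equals $w=(K-1+e^\alpha)^{-1}$, and $G=KwS$. Equation \eqref{eq:first} becomes
\begin{equation}\label{eq:alpha}
\lb=\frac{\alpha^\kappa}{K-1+e^\alpha}.
\end{equation}
The logarithmic derivative of the right side is less than $\kappa/\alpha-1/K$. So on $[\kappa K,\infty)$ the right side decreases strictly from $\lambda_c$ to $0$.

Suppose a stable point of full rank exists. By (i) it is DNC. Apply Lemma 2 with $\phi=0$ and with $E$ the symmetric part of $(e_1-e_2)(e_3-e_4)^T$, which has zero diagonal. This gives $\kappa Kw/\alpha\le w$. Hence $\alpha\ge\kappa K$ and $\lb\le\lambda_c$.

Conversely, let $\lb<\lambda_c$, and take the solution $\alpha>\kappa K$ of \eqref{eq:alpha}. Put $Y=SW_L\cdots W_1H_1/\sqrt n$, with columns $y_{ic}\in\one^\perp$. By \eqref{eq:schatten} and $\|SW_L\|_F\le\|W_L\|_F$,
$$K\mathcal L\ \ge\ f(Y,Sb),\qquad f(Y,b')=\frac1n\sum_{i,c}\ell_c(\sqrt n\,y_{ic}+b')+\frac\beta p\tr(YY^T)^{p/2}.$$
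Let $Y_0=\alpha S\otimes\one_n^T/\sqrt n$. Equality holds at $b=0$ and a balanced factorization of $\sqrt nY_0$, which exists because $d\ge K-1$. It suffices to show that $(Y_0,0)$ is a local minimum of $f$, with $b'$ and the columns of $Y$ restricted to $\one^\perp$.

On $\one^\perp$ we have $Y_0Y_0^T=\alpha^2I$, so $f$ is smooth near this point. Its gradient vanishes by \eqref{eq:alpha}. Take a direction $(D,c)$, and let $\Pi$ be the orthogonal projection onto the row space of $Y_0$. Note that $\Pi\one=0$. All entries of $P$ are at least $w$, so the fit term has second derivative at least $w\|D+c\one^T/\sqrt n\|_F^2$. The second derivative of the penalty is
$$\beta\alpha^{p-2}\Big(\|D\|_F^2-\frac{2-p}{4\alpha^2}\|Y_0D^T+DY_0^T\|_F^2\Big)\ \ge\ \frac{Kw}\alpha\Big(\|D(I-\Pi)\|_F^2-\kappa\|D\Pi\|_F^2\Big).$$
The total is at least
$$w\Big(1-\frac{\kappa K}\alpha\Big)\|D\Pi\|_F^2+\frac{Kw}\alpha\|D(I-\Pi)\|_F^2+w\Big\|D(I-\Pi)+\frac{c\one^T}{\sqrt n}\Big\|_F^2,$$
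which is positive unless $(D,c)=0$. \hfill$\square$

\subsection{Proof of Theorem 3}

We work at a stable point of $F$ with $b=0$ and $r\ge1$. Put $g_j=G_{jj}=1-P_{jj}$. By \eqref{eq:first} and Jensen's inequality,
\begin{equation}\label{eq:energy}
\sum_a\sigma_a\gamma_av_a(j)^2=(G^TX)_{jj}=\sum_{i\ne j}P_{ij}\log\frac{P_{jj}}{P_{ij}}\le g_j\log\frac K{g_j}.
\end{equation}
The right side is at most $K$. Summing over $j$ gives $\beta\sigma_1^p\le K^2$, so $\sigma_1^p\le e^T$. Also $\gamma_r\le\|G\|_F\le\sqrt{2K}\le K$, so $\sigma_r^\kappa\ge\lb\ge e^{-T}$. All the $\sigma_a$ therefore lie in $[e^{-3T},e^{(L+1)T/2}]$. This range is covered by $O(LT)$ intervals $[\sigma,2\sigma)$ with $\sigma\ge e^{-3T}$. It suffices to show that each contains $O(\sqrt{KT})$ singular values.

Fix such an interval. Let $\mathcal I=\{a:\sigma\le\sigma_a<2\sigma\}$ and $q=|\mathcal I|$, and assume $q\ge2$. Put $\gamma=\beta\sigma^{-\kappa}$. Then $\gamma_a\le\gamma$ on $\mathcal I$, and $\sigma\gamma\ge e^{-4T}$.

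Let $u^j,v^j\in\R^{\mathcal I}$ be the $j$th rows of $U,V$, restricted to $\mathcal I$. They have norm at most one, and $\sum_j|u^j|^2=\sum_j|v^j|^2=q$. Vectors and matrices indexed by $\mathcal I$ are padded with zeros where needed. Write $v^j=y_j\omega_j$ with $y_j\ge0$ and $|\omega_j|=1$, and define
$$\mathcal A_j=\sum_iP_{ij}|u^i-u^j|^2,\qquad \mathcal B_j=\sum_kP_{jk}\big(y_k^2-\langle v^k,\omega_j\rangle^2\big).$$

\textit{Step 1: first-order bounds.} Let $\varepsilon_j=\sum_kP_{jk}(y_k-\langle v^k,\omega_j\rangle)\ge0$. Pairing row $j$ of $GV=U\Gamma$ with $\omega_j$ gives
$$(Gy)_j+\varepsilon_j=\langle\omega_j,\Gamma u^j\rangle.$$
We have $\one^TG=0$ and $\sum_j|\Gamma u^j|\le\gamma\sqrt{qK}$. Hence $\sum_j\varepsilon_j\le\gamma\sqrt{qK}$ and $\sum_j|(Gy)_j|\le2\gamma\sqrt{qK}$.

Since $y_k\le1$, we have $\mathcal B_j\le2\varepsilon_j$. With $\psi_i=|u^i|^2\in[0,1]$, the identity $G^TU=V\Gamma$ gives $\mathcal A_j=2\langle u^j,\Gamma v^j\rangle-(G^T\psi)_j$. It follows that
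\begin{equation}\label{eq:AB}
\sum_j\mathcal B_j\le2\gamma K,\qquad \sum_jy_j\mathcal A_j\le2\gamma q+\sum_j|(Gy)_j|\le4\gamma\sqrt{qK}.
\end{equation}

\textit{Step 2: moving one class.} Fix $j$ and a unit vector $\zeta\in\R^{\mathcal I}$ orthogonal to $\omega_j$. Add $te_j(U_Ls^{-L}\zeta)^T$ to $A_L$, and add $tU_1s^{-L}\zeta e_j^T$ to $A_0$. The product becomes
$$X+t(e_j\zeta^TV^T+U\zeta e_j^T)+t^2(\zeta^T\Sigma^{-1}\zeta)e_je_j^T.$$
The penalty has second derivative $2\zeta^T\Gamma\Sigma^{-1}\zeta$. By \eqref{eq:fit} and stability,
$$2\sum_{a\in\mathcal I}\zeta_a^2\,\frac{g_j-\gamma_a}{\sigma_a}\le\sum_iP_{ij}\langle\zeta,u^i-u^j\rangle^2+\sum_kP_{jk}\langle\zeta,v^k\rangle^2.$$
If $g_j\ge\gamma$, the left side is at least $(g_j-\gamma)/\sigma$. Sum over an orthonormal basis of $\omega_j^\perp$, which has $q-1\ge q/2$ elements. This gives the following bound, which is trivial when $g_j<\gamma$:
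\begin{equation}\label{eq:single}
g_j\le\gamma+\frac{2\sigma}q(\mathcal A_j+\mathcal B_j).
\end{equation}

\textit{Step 3: mixing singular directions.} Call class $j$ \emph{stiff} if $\sigma\mathcal A_j>\gamma q/72$. We claim that
\begin{equation}\label{eq:stiff}
\sum_{j\text{ stiff}}y_j^2\ge q/17.
\end{equation}
Let $N$ be a symmetric $\mathcal I\times\mathcal I$ matrix, and let $Y$ be the symmetric solution of $sY+Ys=N$. Replace $s$ by $s+tY$ in both $A_1$ and $A_2$; this is where $L\ge2$ is used. For each $j$, add $tU_1\eta_j$ to column $j$ of $A_0$, where $\eta_j\in\R^{\mathcal I}$. Column $j$ of the product becomes
$$Us^{L-2}(s+tY)^2(sV^Te_j+t\eta_j).$$
The penalty has second derivative $\beta(2\|Y\|_F^2+\sum_j|\eta_j|^2)$. Since $U^TG=\beta s^{1-L}V^T$, the term $\langle G,\ddot Z\rangle$ in \eqref{eq:fit} equals $2\beta(\|Y\|_F^2+\sum_j\langle Ns^{-1}v^j,\eta_j\rangle)$.

Choose $\eta_j=\tau_js^{-2}Nsv^j$, with $\tau_j=-1$ for stiff classes and $\tau_j=\frac12$ for the others. Stability gives
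\begin{equation}\label{eq:mix}
0\le\sum_j\Big[\tau_j^2|s^{-2}Nsv^j|^2-2\tau_j\langle Ns^{-1}v^j,s^{-2}Nsv^j\rangle+\frac{(1+\tau_j)^2}\beta\Var_j(Us^{L-2}Nsv^j)\Big].
\end{equation}
We sum this over the matrices $N=e_ae_a^T$ and $N=e_ae_{a'}^T+e_{a'}e_a^T$, with indices in $\mathcal I$ and $a<a'$. For $x,x'\in\R^{\mathcal I}$ and a diagonal $\mathcal I\times\mathcal I$ matrix $D$, this family satisfies
$$\sum_N\langle Nx,DNx'\rangle=\tr(D)\langle x,x'\rangle,\qquad\sum_N\langle x,Nx'\rangle^2\le2|x|^2|x'|^2.$$
Let $\Theta=\sum_{a\in\mathcal I}s_a^{-2}$ and $\bar s=\max_{a\in\mathcal I}s_a$. Then $\bar s^2\le2s_a^2$ on $\mathcal I$, $\Theta\ge q\bar s^{-2}$, and $\bar s^{2L}/\beta\le4\sigma/\gamma$. Therefore
\begin{align*}
\sum_N|s^{-2}Nsv^j|^2&\le2\Theta y_j^2,\\
\sum_N\langle Ns^{-1}v^j,s^{-2}Nsv^j\rangle&=\Theta y_j^2,\\
\frac1\beta\sum_N\Var_j(Us^{L-2}Nsv^j)&\le\frac{2\bar s^{2L-2}}\beta\mathcal A_jy_j^2\le8\Theta\,\frac{\sigma\mathcal A_j}{\gamma q}\,y_j^2.
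\end{align*}
Thus \eqref{eq:mix} implies
$$0\le\sum_jy_j^2\Big[2\tau_j^2-2\tau_j+8(1+\tau_j)^2\frac{\sigma\mathcal A_j}{\gamma q}\Big].$$
The bracket equals $4$ for a stiff class and is at most $-\frac14$ for any other. Since $\sum_jy_j^2=q$, this proves \eqref{eq:stiff}.

\textit{Step 4: counting.} Let $J$ be the set of stiff classes with $y_j^2\ge q/(34K)$. By \eqref{eq:stiff}, $\sum_Jy_j^2\ge q/34$. By \eqref{eq:AB}, $\sum_J(\mathcal A_j+\mathcal B_j)\le26\gamma K$. For a stiff class, \eqref{eq:single} gives $g_j\le74\sigma(\mathcal A_j+\mathcal B_j)/q$. Hence
$$\sum_{j\in J}g_j\le2000\,\sigma\gamma K/q.$$
From $\log x\le x$ we get $g\log(K/g)\le6Tg+Ke^{-6T}$ for all $g>0$. Also $K^2e^{-6T}\le e^{-4T}\le\sigma\gamma$, and $\sigma_a\gamma_a\ge\sigma\gamma$ on $\mathcal I$. Summing \eqref{eq:energy} over $J$ and dividing by $\sigma\gamma$ therefore gives
$$\frac q{34}\le12000\,\frac{TK}q+1.$$
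So $q=O(\sqrt{KT})$ with an absolute constant, as required. \hfill$\square$

\subsection{Proof of Proposition 2}

Let $\Omega$ be the cone of nonnegative $K\times K$ matrices with zero diagonal. Let $\Omega_0$ consist of those with at least one zero off-diagonal entry. Suppose $\one^TX=0$ and the smallest margin $\alpha=\min_{i\ne j}(X_{jj}-X_{ij})$ is positive. Then $X=\alpha S(I-B)$ for a unique $B\in\Omega_0$. The margins are $\alpha(1+B_{ij})$, and $(\alpha,B)$ depends continuously on $X$.

Since $K\ge7$, there is $t\in(\frac12,1)$ with $(K-2)t(1-t)=1$. Set $B_*=t(e_1e_2^T+e_2e_1^T)$. For $B$ near $B_*$, put $N=(I-B)^{-1}$ and $\xi=N\one$. By the Schur complement formula, the logarithms of the $K-1$ nonzero singular values of $S(I-B)$ sum to
$$\Phi(B)=\log\det(I-B)+\log|\xi|-\tfrac12\log K.$$
Its derivatives are
$$\frac{\partial\Phi}{\partial B_{ij}}=-N_{ji}+\frac{(N^T\xi)_i\,\xi_j}{|\xi|^2}.$$
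At $B_*$ the vectors $\xi$ and $N^T\xi$ are positive, and $N_{ji}=0$ for every off-diagonal pair other than $(1,2)$ and $(2,1)$. The derivative is therefore positive for all of those pairs. In the remaining coordinates $(x,y)=(B_{12},B_{21})$,
$$Ke^{2\Phi}=(1+x)^2+(1+y)^2+(K-2)(1-xy)^2.$$
This function is critical at $(t,t)$. Its Hessian eigenvalues there are $2(K-2)(2t-1)(t+1)$ and $2+2(K-2)(1-t^2)$, both positive. By the second-order sufficient condition, $B_*$ is a strict local minimum of $\Phi$ on $\Omega$.

Choose a small closed ball $\mathcal D$ around $B_*$ that excludes $0$, on which $I-B$ is invertible, and with $\Phi>\Phi(B_*)$ on $\Omega\cap\partial\mathcal D$. Uniformly on $\mathcal D$,
$$R(B):=\sum_a\sigma_a\big(S(I-B)\big)^p=K-1+p\,\Phi(B)+O(p^2).$$
So $\min_{\Omega\cap\partial\mathcal D}R>R(B_*)$ for all large $L$. Fix such an $L$.

Let $f(X)=\sum_j\ell_j(Xe_j)+\frac\beta p\sum_a\sigma_a(X)^p$. For $B\in\Omega_0\cap\mathcal D$ and $\alpha\ge0$,
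$$\log(1+e^{-\alpha})\le f\big(\alpha S(I-B)\big)-\frac\beta p\alpha^pR(B)\le K^2e^{-\alpha}.$$
As $\beta\to0$, the minimum of $f$ over $\alpha$ is thus $(1+o(1))\frac\beta pR(B)\log^p(1/\beta)$, uniformly in $B$. For the upper bound, take $\alpha=\log(1/\beta)$. For the lower bound, note that $\alpha\le(1-\epsilon)\log(1/\beta)$ forces $f\ge\frac12\beta^{1-\epsilon}$.

For small $\beta$, a minimizer over $[0,\infty)\times(\Omega_0\cap\mathcal D)$ therefore has $\alpha>0$ and $B\notin\partial\mathcal D$. It is a local minimum of $f$ on $\{\one^TX=0\}$. It has rank $K-1$, and its margins are unequal because $B\ne0$. By \eqref{eq:schatten}, $F\ge f(SA_L\cdots A_0)$, with equality at a balanced factorization of this minimizer. That factorization is the required local minimum. \hfill$\square$

\subsection{Proof of Corollary 1}

The loss does not increase along the flow, so the weights and features stay bounded. The CE term then bounds $\max_ib_i-\min_ib_i$, and $\one^Tb$ is conserved. Every trajectory is therefore bounded. By \L{}ojasiewicz's theorem, a bounded gradient trajectory of a real analytic function converges to a critical point \cite{absil}.

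We use the following result of \cite{lee}. If a $C^1$ map of $\R^N$ has invertible derivative everywhere, then only a null set of orbits converge to fixed points at which the derivative has an eigenvalue of modulus greater than one. The time-one map of the flow is such a map. Its derivative at a critical point is $\exp(-\nabla^2\mathcal L)$, which has an eigenvalue greater than one unless the point is stable. Hence almost every trajectory converges to a stable point. \hfill$\square$

\end{document}
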